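# Sharp error bounds for $\ell_p$–$\ell_q$ minimization with polyhedral constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discrete ill-posed problems are often regularized by minimizing the sum of an $\ell_p$ fidelity term and an $\ell_q$ regularization term, $0<p,q\leqslant 2$, subject to constraints. Buccini, Pasha, and Reichel showed that, under a nonnegativity constraint, a subsequence of global minimizers converges when the noise level $\delta$ and the regularization parameter $\mu$ satisfy $\mu\to0$ and $\delta^p/\mu\to0$. We keep their assumptions that the noise-free problem is solvable and that the null spaces of the system and regularization matrices intersect trivially. For any polyhedral constraint and all small $\mu$, we prove that the error is $O(\delta+\mu^{1/(p-1)})$ if $p>1$ and $O(\delta)$ if $p\leqslant1$. No relation between $\delta$ and $\mu$ is needed. For the nonnegativity constraint, these orders are exact whenever the regularization term vanishes at no noise-free solution. We also determine the additional error caused by smoothing, and we bound the distance from every approximate stationary point to the stationary points of the noise-free problem. For $q<1$, the latter bound requires a small residual or $\mu\leqslant c\,\epsilon^{1-q}$, where $\epsilon$ is the smoothing parameter, and the order of this threshold is optimal. All constants depend on the finite-dimensional problem at hand.

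Keywords: constrained minimization, ill-posed problem, nonconvex regularization, convergence rate, stationary point

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ be an ill-conditioned or rank-deficient matrix, and let $b=b_{\rm true}+e$ be data with an error $e$. A common way to approximate a solution of $Ax=b_{\rm true}$ is to solve

$$\min_{x\in\Omega}\ \frac1p\|Ax-b\|_p^p+\mu R(x),\qquad R(x)=\frac1q\|Lx\|_q^q, \tag{1}$$

where $0<p,q\leqslant2$, $\mu>0$, and $L\in\mathbb R^{s\times n}$. Small values of $p$ are used for impulse noise, and small values of $q$ promote sparsity of $Lx$; see [1, 2]. We let $\Omega=\{x\in\mathbb R^n:Bx\geqslant a\}$ be a polyhedron, for instance the nonnegative orthant, a box, or $\mathbb R^n$. We assume throughout that

$$\mathcal N(A)\cap\mathcal N(L)=\{0\},\qquad \mathcal S:=\{x\in\Omega:Ax=b_{\rm true}\}\neq\emptyset, \tag{2}$$

where $\mathcal N$ denotes the null space. The desired solutions form the set $\mathcal S^*=\arg\min_{x\in\mathcal S}R(x)$. Except in section 6, $\delta$ is a bound for $\|e\|_\infty$. Any bound for $\|e\|_p$ will do.

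Majorization–minimization methods [1, 2] work with a smoothed version of (1),

$$\min_{x\in\Omega}\mathcal J(x),\qquad \mathcal J(x)=\Phi_{\rm fid}(x)+\mu\Phi_{\rm reg}(x), \tag{3}$$

where

$$\Phi_{\rm fid}(x)=\frac1p\sum_{i=1}^m\phi_{p,\epsilon_1}((Ax-b)_i),\qquad \Phi_{\rm reg}(x)=\frac1q\sum_{j=1}^s\phi_{q,\epsilon_2}((Lx)_j),\qquad \phi_{\gamma,\epsilon}(\xi)=(\xi^2+\epsilon^2)^{\gamma/2}.$$

We allow any $\epsilon_1,\epsilon_2\in[0,1]$, so that (1) is a special case of (3).

Buccini, Pasha, and Reichel [1, theorem 3] considered (1) on the nonnegative orthant. Following Hofmann *et al* [3], they showed that if $\mu_j\to0$ and $\delta_j^p/\mu_j\to0$, then a subsequence of the global minimizers converges to a point of $\mathcal S^*$. Their theorem gives no rate. It also covers neither the smoothed problem nor its stationary points, which are what iterative methods determine when $\mathcal J$ is nonconvex.

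Rates are known in several related settings. For sparse solutions in sequence spaces, Grasmair *et al* [4] obtained the rate $\delta^{1/q}$, $1\leqslant q\leqslant2$, under source and injectivity conditions. For $q<1$, linear rates for global minimizers hold under sparsity and injectivity assumptions; see [5, 6]. Burger and Osher [7] observed that $\mu$ need not tend to zero when the fidelity term is a norm.

In finite dimensions, Nghia *et al* [8, 9] characterized the linear rate for convex regularization terms, quadratic fidelity, and $\mu$ proportional to $\delta$. Lipschitz estimates for piecewise linear and quadratic problems follow from polyhedral arguments [10, 11]. Finzel and Li [12] proved that best $\ell_q$-approximation from a polyhedron is Lipschitz continuous for $q>1$.

The closest work on stationary points is due to Obmann and Haltmeier [13, 14]. For quadratic fidelity in Hilbert spaces and $\mu$ proportional to $\delta$, they bound a Bregman distance by $O(\delta)$, under a source condition and a restriction on the nonconvexity. This yields the rate $\sqrt\delta$ in norm when the regularization term is locally strongly convex.

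We prove estimates in norm for all $0<p,q\leqslant 2$ that require nothing of $A$, $L$, and $b_{\rm true}$ beyond (2). Define

$$\beta(\mu)=\begin{cases}\mu\epsilon_1^{2-p},&0<p\leqslant1,\\ \mu\epsilon_1^{2-p}+\mu^{1/(p-1)},&1<p<2,\\ \mu,&p=2,\end{cases}\qquad\quad \sigma=\begin{cases}\epsilon_2^{2-q},&0<q\leqslant1,\\ \epsilon_2^2,&1<q<2,\\ 0,&q=2.\end{cases} \tag{4}$$

Our main result, theorem 7, states that for small $\mu$ every global minimizer $x$ of (3) satisfies

$$\operatorname{dist}(x,\mathcal S^*)\leqslant C(\delta+\beta(\mu)+\sigma).$$

Thus the hypothesis $\delta^p/\mu\to0$ can be removed from [1, theorem 3]. If $q\geqslant1$, the same bound holds for every stationary point, even when $p<1$. If $q<1$, it holds for every stationary point, with $\mathcal S^*$ replaced by the finite set of stationary points of $R$ on $\mathcal S$, provided that $\mu\epsilon_2^{q-1}$ or the residual is small. None of the three terms can be improved in general, and neither can the order of the threshold for $\mu$.

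To our knowledge, these bounds are new for nonconvex problems under assumption (2) alone, as are the smoothing rates and the threshold. The unsmoothed convex case is closely related to [10–12] and is included for completeness. Our main tool is Rockafellar's decomposition into elementary vectors [15]. Decompositions of this kind are familiar from proximity theorems in separable convex optimization; see, e.g., [16]. The argument is finite-dimensional, and we do not claim that the constants stay bounded when a discretization is refined.

Section 2 introduces stationary points and elementary vectors. Section 3 proves the error bounds, and section 4 shows that they are sharp. Applications to a majorization–minimization method and to impulse noise follow in sections 5 and 6. Section 7 summarizes the results.

## 2. Stationary points and elementary vectors

The letters $C$ and $c$ denote positive constants whose values may change from line to line. Unless stated otherwise, they depend only on $A$, $L$, $B$, $a$, $b_{\rm true}$, $p$, and $q$. Distances and unit vectors refer to the Euclidean norm.

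Let $\psi_{\gamma,\epsilon}(\xi)=\xi(\xi^2+\epsilon^2)^{\gamma/2-1}$ for $\xi\neq0$, and let $\psi_{\gamma,\epsilon}(0)=0$. This function is odd. For $0<\gamma\leqslant2$, elementary calculations give

$$|\xi|^\gamma\leqslant\phi_{\gamma,\epsilon}(\xi)\leqslant|\xi|^\gamma+\epsilon^\gamma, \tag{5}$$

$$\tfrac12\,\xi\max\{\xi,\epsilon\}^{\gamma-2}\leqslant\psi_{\gamma,\epsilon}(\xi)\leqslant\xi\max\{\xi,\epsilon\}^{\gamma-2},\qquad \xi>0, \tag{6}$$

$$\psi_{\gamma,\epsilon}'(\xi)=(\xi^2+\epsilon^2)^{\gamma/2-2}\big(\epsilon^2+(\gamma-1)\xi^2\big),\qquad(\xi,\epsilon)\ne(0,0), \tag{7}$$

$$|\psi_{q,\epsilon_2}(\xi)-\psi_{q,0}(\xi)|\leqslant(1-q/2)\,\epsilon_2^2|\xi|^{q-3}\leqslant\sigma|\xi|^{q-3},\qquad\xi\neq0. \tag{8}$$

The one-sided derivative of $\phi_{\gamma,\epsilon}/\gamma$ at $\xi$ in the direction $\zeta$ is $\psi_{\gamma,\epsilon}(\xi)\zeta$, with one exception. When $\xi=\epsilon=0$ and $\zeta\ne0$, it equals $|\zeta|$ for $\gamma=1$ and $+\infty$ for $\gamma<1$. Hence the one-sided directional derivatives $\mathcal J'(x;d)$, $\Phi_{\rm reg}'(x;d)$, and $R'(x;d)$ exist in $(-\infty,+\infty]$.

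A direction $d$ is *feasible* for a set at $x$ if $x+\theta d$ belongs to the set for all small $\theta\geqslant0$. When no set is named, we mean $\Omega$.

**Definition 1.** Let $\tau\in[0,1]$. A point $x\in\Omega$ is *$\tau$-stationary* for (3) if

$$\mathcal J'(x;d)\geqslant-\frac{\mu\tau}{1+\|x\|_2}$$

for all unit vectors $d$ that are feasible at $x$. It is *stationary* if this holds with $\tau=0$. We denote by $\mathcal S^{\rm st}$ the set of all $z\in\mathcal S$ such that $R'(z;d)\geqslant0$ for every $d$ that is feasible for $\mathcal S$ at $z$.

A tolerance proportional to $\mu$ is also used in [14]. Local minimizers are stationary, and global minimizers exist because $\mathcal J$ is continuous and, by (2), coercive. Every $\tau$-stationary point satisfies

$$\Phi_{\rm reg}'(x;d)\geqslant-\tau\quad\text{for all feasible unit vectors }d\in\mathcal N(A). \tag{9}$$

**Lemma 2.** *The set $\mathcal S^*$ is nonempty, compact, and contained in $\mathcal S^{\rm st}$. If $q\geqslant1$, then $\mathcal S^{\rm st}=\mathcal S^*$, and this set is a singleton if $q>1$. If $q<1$, then $\mathcal S^{\rm st}$ is finite.*

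**Proof.** By (2), $R$ is coercive on $\mathcal S$. It is convex if $q\geqslant1$ and strictly convex on $\mathcal S$ if $q>1$. This gives all statements but the last.

Let $q<1$. Suppose that two distinct points $z,z'\in\mathcal S^{\rm st}$ have the same active constraints and that $\operatorname{sign}(Lz)=\operatorname{sign}(Lz')$. Put $d=z'-z$. Then $Ld\neq0$ by (2). On an open interval containing $[0,1]$, we have $z+\theta d\in\mathcal S$, and $f(\theta)=R(z+\theta d)$ is differentiable and strictly concave. Stationarity gives $f'(0)=f'(1)=0$, which is impossible. Since there are finitely many active sets and sign patterns, $\mathcal S^{\rm st}$ is finite. □

Introduce the matrix

$$M=\begin{bmatrix}A\\L\\B\end{bmatrix}\in\mathbb R^{N\times n},$$

which is injective by (2). A vector $g\neq0$ is *elementary* if there is no $w\neq0$ with $\operatorname{supp}(Mw)\subsetneq\operatorname{supp}(Mg)$. We say that $g$ *conforms* to $h$ if $(Mg)_i(Mh)_i>0$ whenever $(Mg)_i\neq0$. We recall the following result together with its short proof.

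**Lemma 3 ([15]).** *The set $\mathcal G$ of elementary unit vectors is finite. Every $h\in\mathbb R^n$ is a sum $h=\sum_kt_kg_k$ of at most $N$ terms, where $t_k>0$ and $g_k\in\mathcal G$ conforms to $h$.*

**Proof.** If $g$ and $g'$ are elementary and $Mg$ and $Mg'$ have the same support, then $g$ and $g'$ are parallel. Otherwise a linear combination would give a smaller support. Hence $\mathcal G$ is finite.

Let $h\neq0$, and choose a unit vector $g$ conforming to $h$ such that $Mg$ has as few nonzero entries as possible. Suppose that $w\neq0$ and $\operatorname{supp}(Mw)\subsetneq\operatorname{supp}(Mg)$. After a possible change of sign of $w$, some ratio $(Mg)_i/(Mw)_i$ is positive. If $\theta$ is the smallest positive ratio, then $g-\theta w$ is nonzero, conforms to $h$, and gives a smaller support. This contradiction shows that $g\in\mathcal G$.

Let $t$ be the minimum of $(Mh)_i/(Mg)_i$ over the support of $Mg$. Then $h-tg$ conforms to $h$, and $M(h-tg)$ has fewer nonzero entries than $Mh$. The claim follows by induction. □

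We fix one such decomposition of each $h$ and call the pairs $(t,g)=(t_k,g_k)$ the *terms* of $h$. Let $\kappa>0$ be the smallest modulus of a nonzero entry of the vectors $Mg$, $g\in\mathcal G$. There is no cancellation in $Mh=\sum_kt_kMg_k$, so every term satisfies

$$(Mg)_i\neq0\ \Longrightarrow\ \operatorname{sign}(Mh)_i=\operatorname{sign}(Mg)_i\ \text{ and }\ |(Mh)_i|\geqslant t|(Mg)_i|\geqslant\kappa t. \tag{10}$$

If $h=x-z$ with $x,z\in\Omega$, then

$$z+\sum_k\theta_kg_k\in\Omega\qquad\text{whenever }0\leqslant\theta_k\leqslant t_k. \tag{11}$$

Indeed, each entry of $B(z+\sum_k\theta_kg_k)$ lies between the corresponding entries of $Bz$ and $Bx$. In particular, $g$ is feasible at $z$ and $-g$ is feasible at $x$.

Finally, we write

$$\omega=\omega(x)=\|Ax-b_{\rm true}\|_\infty.$$

If $z\in\mathcal S$, then (10) shows that the terms of $x-z$ satisfy

$$t\leqslant\omega/\kappa\qquad\text{whenever }Ag\neq0. \tag{12}$$

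## 3. Regularization property

The main theorem rests on three auxiliary results. The first shows that stationary points are bounded, the second bounds the error in terms of $\omega$, and the third bounds $\omega$.

**Lemma 4.** *If $0<\mu\leqslant1$, then every $\tau$-stationary point satisfies $\|x\|_2\leqslant C(1+\delta)$.*

**Proof.** Fix $z\in\mathcal S^*$ and assume that $h=x-z\neq0$. Let $(t,g)$ be a term of $h$ with the largest $t$, so that $\|h\|_2\leqslant Nt$. We may assume that $\kappa t\geqslant2(1+\delta+\|Lz\|_\infty)$, since otherwise the claim holds.

We have $Ax-b=Ah-e$ and $Lx=Lh+Lz$. By (10), if $(Ag)_i\neq0$, then $(Ax-b)_i$ has the sign of $(Ag)_i$ and its modulus lies in $[1,Ct]$. The same holds for $(Lx)_j$ and $(Lg)_j$. By (2), $Ag$ and $Lg$ do not both vanish. Thus (6) gives

$$\mathcal J'(x;-g)\leqslant-c\mu t^{\nu-1},\qquad \nu=\min\{p,q,1\}.$$

Since $-g$ is feasible at $x$, it follows that $ct^{\nu-1}(1+\|x\|_2)\leqslant1$. Moreover, $\kappa t\leqslant\|Mh\|_\infty\leqslant C(1+\|x\|_2)$. Hence $t^\nu\leqslant C$. □

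**Proposition 5.** *Let $x\in\Omega$ and $\epsilon_2,\tau\in[0,1]$.*

(a) *If $\|x\|_2\leqslant K$ and (9) holds, then $\operatorname{dist}(x,\mathcal S^{\rm st})\leqslant C(\omega+\sigma+\tau)$, where $C$ may depend on $K$.*

(b) *If $x$ minimizes $\Phi_{\rm reg}$ over $\{x'\in\Omega:Ax'=Ax\}$, then $\operatorname{dist}(x,\mathcal S^*)\leqslant C(\omega+\sigma)$.*

**Proof.** We begin with (a) and let the constants depend on $K$. Choose $z\in\mathcal S^{\rm st}$ that minimizes $\|M(x-z)\|_1$, and put

$$h=x-z,\qquad u=Lx,\qquad v=Lz,\qquad\psi=\psi_{q,\epsilon_2},\qquad\psi_0=\psi_{q,0}.$$

Since $M$ is injective, $\|h\|_2\leqslant C\operatorname{dist}(x,\mathcal S^{\rm st})\leqslant C$. By (12), it suffices to show that

$$t\leqslant C(\sigma+\tau) \tag{13}$$

for each term $(t,g)$ of $h$ with $Ag=0$. For such a term, (2), (9), and (11) give

$$Lg\neq0,\qquad R'(z;g)\geqslant0,\qquad\Phi_{\rm reg}'(x;-g)\geqslant-\tau. \tag{14}$$

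*The case $q>1$.* By lemma 2, $z$ does not depend on $x$. Therefore (8) yields $|\psi(v_j)-\psi_0(v_j)|\leqslant C\sigma$ for all $j$. Together with (14), this gives

$$\sum_j\big(\psi(u_j)-\psi(v_j)\big)(Lg)_j\leqslant\tau+C\sigma.$$

By (7), the difference quotients of $\psi$ on a bounded interval are bounded below by some $c>0$, uniformly in $\epsilon_2$. By (10), every summand with $(Lg)_j\neq0$ is then at least $c\kappa^2t$. This proves (13).

*The case $q=1$.* Suppose that $R'(z;g)=0$. Since $R$ is piecewise linear, $z+\theta g\in\mathcal S^*$ for small $\theta>0$. But $\|M(h-\theta g)\|_1<\|Mh\|_1$ by (10), which contradicts the choice of $z$. Hence $R'(z;g)>0$. This number depends only on $g\in\mathcal G$ and on $\operatorname{sign}(v)$, so $R'(z;g)\geqslant c$.

By (10), $t(Lg)_j$ lies between $0$ and $u_j-v_j$. Convexity of the modulus therefore gives

$$|v_j+t(Lg)_j|-|v_j|\leqslant|u_j|-|u_j-t(Lg)_j|.$$

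We sum over $j$ and use (5), (14), and the convexity of $R$ and $\Phi_{\rm reg}$ to obtain

$$\begin{aligned}ct&\leqslant R(z+tg)-R(z)\leqslant R(x)-R(x-tg)\\&\leqslant\Phi_{\rm reg}(x)-\Phi_{\rm reg}(x-tg)+s\epsilon_2\leqslant t\tau+s\epsilon_2.\end{aligned}$$

Since $t\leqslant C$ and $\sigma=\epsilon_2$, this proves (13).

*The case $q<1$.* We first show that $\|h\|_2\to0$ uniformly as $\omega+\sigma+\tau\to0$. Otherwise there are points $x_k$ that satisfy the hypotheses with $\omega_k+\sigma_k+\tau_k\to0$ and converge to some $\bar x\in\mathcal S\setminus\mathcal S^{\rm st}$. Let $d$ be a unit vector that is feasible for $\mathcal S$ at $\bar x$ and satisfies $R'(\bar x;d)<0$. Then $(Ld)_j=0$ whenever $(L\bar x)_j=0$, for otherwise the derivative would be $+\infty$. Consequently, $\Phi_{\rm reg}'(x_k;d)\to R'(\bar x;d)$. For large $k$, every constraint active at $x_k$ is active at $\bar x$, so $d$ is feasible at $x_k$. This contradicts (9).

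Statement (a) is trivial when $\omega+\sigma+\tau$ exceeds a fixed positive number. We may therefore assume that $\|h\|_2$, $\sigma$, and $\tau$ are below any fixed positive bound. Let $Z=\{j:v_j=0\}$. Because $\mathcal S^{\rm st}$ is finite, we may assume that every constraint active at $x$ is active at $z$, and that

$$|v_j|\geqslant c,\qquad|u_j-v_j|\leqslant|v_j|/2\qquad\text{for }j\notin Z. \tag{15}$$

For $j\in Z$ we have $u_j=(Lh)_j$. Thus $u_j\neq0$ whenever $(Lg)_j\neq0$, and (14) becomes

$$\sum_j\psi(u_j)(Lg)_j\leqslant\tau. \tag{16}$$

Suppose first that $(Lg)_j\neq0$ for some $j\in Z$. The summands in (16) with indices in $Z$ are nonnegative by (10), and the others are bounded by (15). Hence $\psi(|u_j|)\leqslant C$. As in the lower bounds for nonzero entries in [17], we now use that $\psi_0$ is unbounded near the origin. If $|u_j|\geqslant\epsilon_2$, then (6) gives $|u_j|^{q-1}\leqslant C$. This is impossible for small $\|h\|_2$, because $0<|u_j|\leqslant C\|h\|_2$. Therefore $|u_j|<\epsilon_2$, and (6) and (10) give

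$$\kappa t\leqslant|u_j|\leqslant C\epsilon_2^{2-q}=C\sigma.$$

Suppose next that $(Lg)_j=0$ for all $j\in Z$. If the $i$th constraint is active at $x$, then $(Bh)_i=0$, and so $(Bg)_i=0$. Thus both $g$ and $-g$ are feasible at $x$. Now (8), (9), and (15) yield

$$\Big|\sum_{j\notin Z}\psi_0(u_j)(Lg)_j\Big|\leqslant\tau+C\sigma.$$

It follows that $R'(z;g)=\sum_{j\notin Z}\psi_0(v_j)(Lg)_j$ has modulus at most $\tau+C\sigma+C\|h\|_2$. There are only finitely many pairs $(z,g)\in\mathcal S^{\rm st}\times\mathcal G$, so $R'(z;g)=0$ once this bound is small enough. Hence

$$\Big|\sum_{j\notin Z}\big(\psi_0(u_j)-\psi_0(v_j)\big)(Lg)_j\Big|\leqslant\tau+C\sigma.$$

By (7) and (15), $\psi_0'\leqslant-c$ between $v_j$ and $u_j$. By (10), every summand with $(Lg)_j\neq0$ is therefore at most $-c\kappa^2t$. This proves (13) and completes the proof of (a).

To prove (b), fix $x^\dagger\in\mathcal S^*$. Let $x'$ be the sum of $x^\dagger$ and the vectors $tg$, taken over the terms of $x-x^\dagger$ with $Ag\neq0$. By (11) and (12),

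$$x'\in\Omega,\qquad Ax'=Ax,\qquad \|x'-x^\dagger\|_2\leqslant N\omega/\kappa.$$

The minimality of $x$ and (5) give

$$R(x)\leqslant R(x')+s\epsilon_2^q/q. \tag{17}$$

Hence $\|Lx\|_2\leqslant C(1+\omega)$ and, by (2), $\|x\|_2\leqslant C(1+\omega)$. This proves (b) when $\omega+\sigma$ exceeds a fixed positive number.

Otherwise, (a) applies with $\tau=0$ and provides $z\in\mathcal S^{\rm st}$ with $\|x-z\|_2\leqslant C(\omega+\sigma)$. If $q\geqslant1$, then $z\in\mathcal S^*$. If $q<1$, then (17) and the uniform continuity of $R$ on bounded sets show that $R(z)\leqslant R(x^\dagger)+o(1)$ as $\omega+\sigma\to0$. Since $\mathcal S^{\rm st}$ is finite, $z\in\mathcal S^*$ when $\omega+\sigma$ is small enough. □

**Lemma 6.** *There is a constant $\lambda_0\in(0,1]$ with the following property. Let $\delta\leqslant1$, let $x$ be $\tau$-stationary, and let $z\in\mathcal S$. Assume that $\Phi_{\rm reg}'(x;-g)\leqslant\Lambda$ for all terms $(t,g)$ of $x-z$, where $\Lambda\geqslant1$ and $\mu\Lambda\leqslant\lambda_0$. Then*

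$$\omega\leqslant C(\delta+\beta(\mu\Lambda)).$$

**Proof.** Since $\omega=\|A(x-z)\|_\infty$, it suffices to bound $t$ for the terms with $Ag\neq0$ and $\kappa t>2\delta$. Let $r=Ax-b=A(x-z)-e$. By (10), whenever $(Ag)_i\neq0$, the entry $r_i$ has the sign of $(Ag)_i$ and $|r_i|\geqslant\kappa t/2$. The inequality $\mathcal J'(x;-g)\geqslant-\mu$ therefore gives

$$\sum_i\psi_{p,\epsilon_1}(|r_i|)\,|(Ag)_i|\leqslant2\mu\Lambda.$$

Choose $i$ with $(Ag)_i\neq0$ and put $\xi=|r_i|$. By (6),

$$\xi\max\{\xi,\epsilon_1\}^{p-2}\leqslant4\mu\Lambda/\kappa.$$

If $\xi\leqslant\epsilon_1$, then $\xi\leqslant C\mu\Lambda\epsilon_1^{2-p}$. If $\xi>\epsilon_1$, then $\xi^{p-1}\leqslant4\mu\Lambda/\kappa$. For $p>1$, the last inequality gives $\xi\leqslant C(\mu\Lambda)^{1/(p-1)}$. For $p\leqslant1$, it cannot hold when $\lambda_0$ is small, because $\xi\leqslant C$ by lemma 4. In all cases, $t\leqslant2\xi/\kappa\leqslant C\beta(\mu\Lambda)$. □

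These results combine to give the main theorem.

**Theorem 7.** *Let $0<p,q\leqslant2$, let $\Omega$ be a polyhedron, and assume (2). There are positive constants $\mu_0$, $c_0$, and $C$ such that the following statements hold for all $\delta\geqslant0$, all $b$ with $\|b-b_{\rm true}\|_\infty\leqslant\delta$, all $0<\mu\leqslant\mu_0$, and all $\epsilon_1,\epsilon_2,\tau\in[0,1]$. Here $\beta$ and $\sigma$ are given by (4).*

(a) *Every global minimizer $x$ of (3) satisfies*

$$\operatorname{dist}(x,\mathcal S^*)\leqslant C(\delta+\beta(\mu)+\sigma).$$

(b) *Every $\tau$-stationary point $x$ of (3) satisfies*

$$\operatorname{dist}(x,\mathcal S^{\rm st})\leqslant C(\delta+\beta(\mu)+\sigma+\tau),$$

*provided that at least one of the following conditions holds:*

- (i) $q\geqslant1$, *in which case* $\mathcal S^{\rm st}=\mathcal S^*$;
- (ii) $q<1$ *and* $\mu\leqslant c_0\epsilon_2^{1-q}$;
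- (iii) $\|Ax-b\|_\infty\leqslant c_0$.

**Proof.** Take $\mu_0\leqslant1$, and put $\tau=0$ in (a). By lemma 4, both estimates hold when $\delta+\sigma+\tau$ exceeds a fixed positive number. We may therefore assume that this sum is small. Then $\|x\|_2\leqslant C$, and proposition 5 reduces both statements to

$$\omega\leqslant C(\delta+\beta(\mu)). \tag{18}$$

For fixed $\Lambda$, the quantity $\beta(\mu\Lambda)$ is at most a constant multiple of $\beta(\mu)$. Hence (18) follows from lemma 6, for small $\mu_0$, whenever $\Lambda$ can be taken to be a constant.

Under (i) this is possible for any $z\in\mathcal S$. Indeed, the functions $\Phi_{\rm reg}$ are then Lipschitz continuous on bounded sets, uniformly in $\epsilon_2$.

Let $q<1$. By proposition 5(a), there is a constant $\omega_0>0$ such that, if $\omega\leqslant\omega_0$ and $\sigma+\tau\leqslant\omega_0$, then (15) holds for $u=Lx$, $v=Lz$, and some $z\in\mathcal S^{\rm st}$. Let $(t,g)$ be a term of $x-z$. By (10), the indices with $v_j=0$ make nonpositive contributions to $\Phi_{\rm reg}'(x;-g)$. By (15), the remaining contributions are bounded. Thus $\Lambda$ can again be taken to be a constant, and it only remains to verify that $\omega\leqslant\omega_0$.

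Under (iii), we have $\omega\leqslant c_0+\delta$. Under (ii), we have $\epsilon_2>0$, and (6) gives $|\psi_{q,\epsilon_2}|\leqslant\epsilon_2^{q-1}$. For small $c_0$, lemma 6 then applies with any $z\in\mathcal S$ and $\Lambda=C\epsilon_2^{q-1}$. Since $\beta(\lambda)\leqslant2\lambda$ for $\lambda\leqslant1$, it yields $\omega\leqslant C(\delta+c_0)$. In both cases, $\omega\leqslant\omega_0$ when $c_0$ and $\delta$ are small. This proves (18) under each of the three conditions, and hence (b).

Finally, let $x$ be a global minimizer, let $r=Ax-b$, and fix $x^\dagger\in\mathcal S^*$. Since $r$ is bounded, integration of (6) gives $\phi_{p,\epsilon_1}(r_i)-\epsilon_1^p\geqslant cr_i^2$. From $\mathcal J(x)\leqslant\mathcal J(x^\dagger)$ and (5), we obtain

$$c\|r\|_2^2\leqslant\sum_i\big(\phi_{p,\epsilon_1}(e_i)-\epsilon_1^p\big)+p\mu\Phi_{\rm reg}(x^\dagger)\leqslant m\delta^p+C\mu.$$

Thus (iii) holds when $\delta$ and $\mu_0$ are small. Hence (18) holds, and (a) follows from proposition 5(b). □

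The choice $\epsilon_1=\epsilon_2=0$ gives the following strengthening of [1, theorem 3].

**Corollary 8.** *Under the assumptions of theorem 7, every global minimizer of (1) with $0<\mu\leqslant\mu_0$ satisfies*

$$\operatorname{dist}(x,\mathcal S^*)\leqslant\begin{cases}C\delta,&0<p\leqslant1,\\ C\big(\delta+\mu^{1/(p-1)}\big),&1<p\leqslant2.\end{cases} \tag{19}$$

*If $q\geqslant1$, then (19) holds for every stationary point.*

In particular, the minimizers approach $\mathcal S^*$ whenever $\delta_j\to0$ and $\mu_j\to0$, at any relative speed. For $p\leqslant1$, it suffices that $\delta_j\to0$ and $\mu_j\leqslant\mu_0$.

## 4. Lower bounds

We first show that, for conic constraints such as nonnegativity, the terms $\delta$ and $\beta(\mu)$ are present in every problem with $\min_{\mathcal S}R>0$.

**Theorem 9.** *Assume (2), let $\Omega=\{x:Bx\geqslant0\}$, and suppose that $Lz\neq0$ for all $z\in\mathcal S$. For all $0\leqslant\delta\leqslant\|b_{\rm true}\|_\infty$, $0<\mu\leqslant1$, and $\epsilon_1,\epsilon_2\in[0,1]$, there is a vector $b$ with $\|b-b_{\rm true}\|_\infty\leqslant\delta$ such that every stationary point $x$ of (3) satisfies*

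$$\operatorname{dist}(x,\mathcal S)\geqslant c(\delta+\beta(\mu)).$$

**Proof.** Since $0\in\Omega\setminus\mathcal S$, we have $b_{\rm true}\neq0$. Moreover, $\omega\leqslant C\operatorname{dist}(x,\mathcal S)$. It therefore suffices to find one admissible $b$ for which $\omega\geqslant c\delta$ and another for which $\omega\geqslant c\beta(\mu)$. In both cases we use that $-x$ is feasible at $x$. Write $r=Ax-b$ and $u=Lx$.

First let $b=(1-\theta)b_{\rm true}$ with $\theta=\delta/\|b_{\rm true}\|_\infty$. Let $b_{\min}$ be the smallest modulus of a nonzero entry of $b_{\rm true}$, and suppose that $\omega<\theta b_{\min}$. If $(b_{\rm true})_i\neq0$, then both $r_i$ and $(Ax)_i$ have the sign of $(b_{\rm true})_i$. For the other indices, $r_i=(Ax)_i$. Hence

$$\mathcal J'(x;-x)=-\sum_i\psi_{p,\epsilon_1}(r_i)(Ax)_i-\mu\sum_j\psi_{q,\epsilon_2}(u_j)u_j \tag{20}$$

is negative, which is a contradiction. Thus $\omega\geqslant c\delta$.

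Now let $b=b_{\rm true}$ and assume that $\beta(\mu)>0$. Then $\Phi_{\rm fid}$ is differentiable, so (20) is valid. By lemma 4, $x$ is bounded. Since $\beta(\mu)\leqslant2$, we may assume that $\omega$ is small. Compactness and the hypothesis on $L$ then give $\|u\|_\infty\geqslant c$, so the second sum in (20) is at least $c$.

Because (20) is nonnegative, some $\xi=|r_i|\leqslant\omega$ satisfies $\psi_{p,\epsilon_1}(\xi)\geqslant c\mu$. By (6), $\xi\geqslant c\mu\max\{\xi,\epsilon_1\}^{2-p}$, and this implies $\xi\geqslant c\beta(\mu)$. □

Under these hypotheses, and for small $\delta$ and $\mu$, the bound (19) is therefore the exact order of the worst-case error. The next result shows that condition (ii) in theorem 7 is optimal up to the value of $c_0$. It applies, for instance, when $L$ is the identity or a framelet analysis operator.

**Proposition 10.** *Let $q<1$, $\Omega=\{x:Bx\geqslant0\}$, $\mathcal N(L)=\{0\}$, $\mathcal S\neq\emptyset$, and $b=b_{\rm true}\neq0$. There is a constant $C_1$ with the following property. If $\epsilon_1\in[0,1]$, $\epsilon_2\geqslant0$ is small, and $\mu>C_1\epsilon_2^{1-q}$, then (3) has a local minimizer $x$ with $\|x\|_2\leqslant\epsilon_2$. In particular, $\operatorname{dist}(x,\mathcal S)\geqslant c$.*

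**Proof.** The summands of $\Phi_{\rm fid}$ with $b_i=0$ are minimal at the origin. The others have uniformly bounded gradients near it. Hence $\Phi_{\rm fid}(x)\geqslant\Phi_{\rm fid}(0)-C\|x\|_2$ for $\|x\|_2\leqslant c$.

If $\epsilon_2=0$, then $\mathcal J(x)-\mathcal J(0)\geqslant c\mu\|x\|_2^q-C\|x\|_2$ for small $x$, so the origin is a local minimizer.

If $\epsilon_2>0$ and $\|x\|_2=\epsilon_2$, then $\|Lx\|_\infty\geqslant c\epsilon_2$. For large $C_1$, we obtain

$$\mathcal J(x)-\mathcal J(0)\geqslant c\mu\epsilon_2^q-C\epsilon_2>0.$$

A minimizer of $\mathcal J$ over $\{x\in\Omega:\|x\|_2\leqslant\epsilon_2\}$ thus lies in the open ball and is a local minimizer of (3). The last claim holds because $\mathcal S$ is closed and $0\notin\mathcal S$. □

Three examples show that the remaining features of theorem 7, apart from the tolerance $\tau$, are also needed.

*The smoothing error.* Let $A=[1,\ 2]$, $L=I$, and $b=b_{\rm true}=2$, and let $\Omega$ be the nonnegative quadrant. Then $\mathcal S^*=\{z\}$, where $z=(0,1)$ if $q\leqslant1$, and $z_2=2^{1/(q-1)}z_1>0$ if $q>1$. For small $\mu$ and $\epsilon_2>0$, a global minimizer $x$ is close to $z$ by theorem 7. Put

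$$D(y)=2\psi_{q,\epsilon_2}(y_1)-\psi_{q,\epsilon_2}(y_2).$$

The direction $(2,-1)\in\mathcal N(A)$ is feasible at $x$, so $D(x)\geqslant0$. For $q\leqslant1$, this gives $x_1\epsilon_2^{q-2}\geqslant\psi_{q,\epsilon_2}(x_1)\geqslant c$.

For $1<q<2$, the opposite direction is also feasible, and $D(x)=0$. The function $D$ is Lipschitz continuous near $z$, uniformly in $\epsilon_2$, and

$$D(z)=(q/2-1)\,z_2^{q-1}\big(z_1^{-2}-z_2^{-2}\big)\epsilon_2^2+O(\epsilon_2^4).$$

In both cases, $\|x-z\|_2\geqslant c\sigma$.

*The limit set.* In the same example with $q<1$, the point $z'=(2,0)\notin\mathcal S^*$ is a strict local minimizer of $R$ on $\mathcal S$. Let $x$ minimize $\mathcal J$ over the intersection of $\Omega$ with a small closed ball around $z'$. Comparison with $z'$ shows that $\Phi_{\rm reg}(x)\leqslant\Phi_{\rm reg}(z')$ and that $Ax\to b$ as $\mu\to0$. Hence $x\to z'$ as $\mu,\epsilon_2\to0$, and $x$ is eventually a local minimizer of (3). Thus $\mathcal S^{\rm st}$ cannot be replaced by $\mathcal S^*$ in theorem 7(b).

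*The constraint set.* Consider (1) on the nonpolyhedral convex cone

$$\Omega=\{x\in\mathbb R^3:\ x_1,x_3\geqslant0,\ x_1x_3\geqslant x_2^2\},$$

with $Ax=(x_1,x_2)$, $L=I$, and $b_{\rm true}=0$. Then $\mathcal S^*=\{0\}$. For $b=(\theta^2,\theta)$ with $\theta>0$, every solution of $Ax=b$ in $\Omega$ has $x_3\geqslant1$. As $\mu\to0$, the global minimizers stay bounded and their residuals tend to zero. If $\theta_j\to0$ and $\mu_j\to0$ sufficiently fast, their third entries therefore exceed $1/2$. Thus the coupling between $\delta$ and $\mu$ cannot be removed for general convex constraints, even in finite dimensions.

## 5. Regularization by majorization–minimization

Theorem 7(b) applies to points that can be computed in finitely many steps. Let $\epsilon_1,\epsilon_2>0$ and define

$$H=\epsilon_1^{p-2}A^{\rm T}A+\mu\epsilon_2^{q-2}L^{\rm T}L,$$

$$\mathcal Q(x,y)=\mathcal J(y)+\nabla\mathcal J(y)^{\rm T}(x-y)+\tfrac12(x-y)^{\rm T}H(x-y).$$

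The matrix $H$ is positive definite by (2). By (7), $|\psi_{\gamma,\epsilon}'|\leqslant\epsilon^{\gamma-2}$, and therefore $-H\preceq\nabla^2\mathcal J\preceq H$. Hence $\mathcal Q(\cdot,y)$ majorizes $\mathcal J$. It is the fixed quadratic majorant of [2].

The method in [1] is based on the iteration

$$x^{(k+1)}=\arg\min_{x\in\Omega}\mathcal Q(x,x^{(k)}). \tag{21}$$

We assume that these quadratic programs are solved exactly, without projection into a Krylov subspace. We return $x^{(k+1)}$ as soon as

$$2\|H\|_2\,\|x^{(k+1)}-x^{(k)}\|_2\,\big(1+\|x^{(k+1)}\|_2\big)\leqslant\mu\tau. \tag{22}$$

**Corollary 11.** *Under the assumptions of theorem 7, let $\delta>0$ be sufficiently small and choose $\mu=\epsilon_1=\epsilon_2=\tau=\delta$. For every $x^{(0)}\in\Omega$, the iteration (21) meets (22) after finitely many steps. The returned vector $x$ satisfies*

$$\operatorname{dist}(x,\mathcal S^{\rm st})\leqslant C\delta,$$

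*with $C$ independent of $x^{(0)}$.*

**Proof.** Put $\Delta_k=x^{(k+1)}-x^{(k)}$. Majorization and the strong convexity of $\mathcal Q(\cdot,x^{(k)})$ give

$$\mathcal J(x^{(k+1)})\leqslant\mathcal Q(x^{(k+1)},x^{(k)})\leqslant\mathcal J(x^{(k)})-\tfrac12\Delta_k^{\rm T}H\Delta_k.$$

As in [1, theorem 17], it follows that the iterates are bounded and that $\Delta_k\to0$. Hence (22) is eventually met.

If $d$ is a feasible unit vector at $x^{(k+1)}$, then $(\nabla\mathcal J(x^{(k)})+H\Delta_k)^{\rm T}d\geqslant0$. Consequently,

$$\nabla\mathcal J(x^{(k+1)})^{\rm T}d\geqslant-2\|H\|_2\|\Delta_k\|_2,$$

and the returned vector is $\tau$-stationary. For $q<1$, condition (ii) of theorem 7 reads $\delta^q\leqslant c_0$, which holds for small $\delta$. Since $\beta(\mu)\leqslant2\delta$ and $\sigma\leqslant\delta$, theorem 7(b) gives the bound. □

## 6. Impulse noise

Impulse noise is not small in norm, so the preceding bounds say little about it. For $p\leqslant1$, however, the error may be arbitrary on a set of entries, provided that the data are sufficiently redundant. The condition we need is a constrained form of the null space condition from error correction [18, 19].

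**Theorem 12.** *Let $0<p\leqslant1$ and $0<q\leqslant2$, let $\Omega$ be a polyhedron, and assume (2). Suppose that $T\subset\{1,\ldots,m\}$ and $\rho\in[0,1)$ satisfy*

$$\sum_{i\in T}|(Ax-b_{\rm true})_i|^p\leqslant\rho\sum_{i\notin T}|(Ax-b_{\rm true})_i|^p\qquad\forall\,x\in\Omega. \tag{23}$$

*Then there are positive constants $\mu_0$ and $C$, which also depend on $\rho$, with the following property. Let $|e_i|\leqslant\delta$ for $i\notin T$, let the $e_i$ with $i\in T$ be arbitrary, and let $0<\mu\leqslant\mu_0$ and $\epsilon_1,\epsilon_2\in[0,1]$. Then every global minimizer of (3) satisfies*

$$\operatorname{dist}(x,\mathcal S^*)\leqslant C(\delta+\epsilon_1+\sigma).$$

*Conversely, this conclusion implies (23) with $\rho=1$.*

**Proof.** Let $y=Ax-b_{\rm true}$, and let $z\in\mathcal S^*$ be closest to $x$. Since $|\cdot|^p$ is subadditive, the difference $|y_i-e_i|^p-|e_i|^p$ is at least $-|y_i|^p$ for $i\in T$ and at least $|y_i|^p-2\delta^p$ for $i\notin T$. By (5) and (23),

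$$p\big(\Phi_{\rm fid}(x)-\Phi_{\rm fid}(z)\big)\geqslant\tfrac12(1-\rho)\omega^p-2m\delta^p-m\epsilon_1^p. \tag{24}$$

We next show that

$$\Phi_{\rm reg}(z)-\Phi_{\rm reg}(x)\leqslant C\min\{1,\|x-z\|_2\}\leqslant C\|x-z\|_2^p. \tag{25}$$

Since $\Phi_{\rm reg}(z)\leqslant C$ and $\Phi_{\rm reg}\geqslant0$, only small values of $\|x-z\|_2$ need to be considered. For $q\geqslant1$, local Lipschitz continuity gives the claim. For $q<1$, the summands with $(Lz)_j=0$ are minimal at $z$. The other summands have uniformly bounded gradients near $z$, because $\mathcal S^*$ is finite. This proves (25).

Proposition 5(b) gives $\|x-z\|_2\leqslant C(\omega+\sigma)$. Combining this with (24), (25), and $\mathcal J(x)\leqslant\mathcal J(z)$, we obtain

$$\omega^p\leqslant C(\delta^p+\epsilon_1^p)+C\mu(\omega^p+\sigma^p).$$

For small $\mu_0$, it follows that $\omega\leqslant C(\delta+\epsilon_1+\sigma)$, and the estimate is proved.

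Conversely, suppose that some $\hat x\in\Omega$ violates (23) with $\rho=1$. Take $\delta=\epsilon_1=\epsilon_2=0$ and $e_i=(A\hat x-b_{\rm true})_i$ for $i\in T$. Then $\Phi_{\rm fid}(\hat x)$ is smaller than the constant value of $\Phi_{\rm fid}$ on $\mathcal S$. For small $\mu$, no point of $\mathcal S$ is a global minimizer, so the estimate fails. □

## 7. Conclusions

Under assumption (2) and with polyhedral constraints, $\ell_p$–$\ell_q$ minimization is a regularization method without any coupling between the noise level and the regularization parameter. For small $\mu$, the error of the global minimizers is bounded by three terms, which are due to noise, regularization, and smoothing. Each term has the optimal order.

The same bound holds for the distance from all stationary points to $\mathcal S^{\rm st}$ when $q\geqslant1$. When $q<1$, it holds if the residual is small or if $\mu$ lies below a threshold of the optimal order $\epsilon_2^{1-q}$. With suitable parameters, the majorization–minimization iteration with exactly solved subproblems therefore reaches distance $O(\delta)$ from $\mathcal S^{\rm st}$ in finitely many steps, from any feasible initial vector. The constants involve $1/\kappa$ and can be large for ill-conditioned matrices. We have not studied how they grow under refinement of a discretization.
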